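# When Can Theories Be Tested? Refuting Efficient Charlatans with Efficient Natures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can an efficient test accept every true theory of Nature and still catch an efficient charlatan? Chung, Lui and Pass showed that no forecast test can do so when Nature is a uniform algorithm with no hidden state and a given polynomial time bound. Their charlatan is built for that bound and runs longer than Nature. We ask whether one uniform, probabilistic polynomial-time charlatan can handle all polynomial-time Natures.

Our Natures are uniform and stateless, and may toss coins. *With no complexity assumption*, we prove that there is an efficient complete test of theories, submitted as circuits, under which every such charlatan fails with high probability on some polynomial-time Nature, for infinitely many horizons. The test is explicit except for one constant in the exponent of its running time. For tests that see only forecasts, the same guarantee is achievable *if and only if* PSPACE ≠ BPP. It is achievable for all large horizons if and only if PSPACE ⊄ io-BPP.

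If prBPP = prP, these results also hold for the deterministic Natures of Chung, Lui and Pass. An unconditional test for deterministic Natures would imply EXP ≠ BPP.

**Categories and Subject Descriptors:** F.1.3 [Theory of Computation]: Complexity Measures and Classes

**General Terms:** Theory, Economics

**Keywords:** Forecast testing; non-black-box tests; interactive proofs; self-reducibility

## 1. INTRODUCTION

A forecaster announces a probability of rain on each of $n$ days. Afterwards a tester compares these forecasts with the weather and decides whether the forecaster understood anything about it. A scientist who evaluates a probabilistic theory on a single run of data faces the same task. Following Chung, Lui and Pass [CLP13], we ask two things of such a test.

**Definition 1 (Completeness and soundness (Informal)).** *A test is* complete *if, whatever Nature is, the correct forecasts are accepted with high probability. It is* (computationally weakly) sound *for a class of Natures if every efficient forecaster is rejected with high probability on some Nature in the class.*

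Without the word "efficient", the two requirements are incompatible. Extending the calibration theorem of Foster and Vohra [FV98], Sandroni [San03] proved that every complete test is passed, on every outcome sequence, by a randomized forecaster who knows nothing. We call such a forecaster a *charlatan*.

**Efficient charlatans.** Fortnow and Vohra [FV09] gave complete tests that force a charlatan to factor integers or to solve PSPACE-hard problems. In the first test Nature remembers secret factors. In the second it plays the prover in an interactive proof for PSPACE. In neither case does knowledge of Nature's program enable an efficient forecaster to pass.

Chung, Lui and Pass therefore required Nature to be a uniform polynomial-time algorithm with no hidden state, so that anyone who has its program can forecast by running it. They proved that for every efficient complete test and every polynomial $t$, some efficient charlatan passes on all such Natures of running time $t$.

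Their charlatan depends on $t$, because it simulates a list of candidate Natures. Their theorem thus leaves open whether a test can be sound for the class of *all* uniform polynomial-time Natures. Must a charlatan be able to out-compute Nature, or is faking a theory cheaper than having one?

**Other related work.** With an unbounded horizon, there are tests that examine the whole theory and cannot be manipulated [DF06, OS09], and computable tests that no computable charlatan can manipulate [HS13]. Our horizon is finite and known in advance. Milovanov and Vereshchagin [MV17] study, under complexity assumptions, strings that have no simple polynomial-time statistical explanation.

The closest later work is that of Dwork, Kim, Reingold, Rothblum and Yona [DKR+21] on outcome indistinguishability. In a batch setting, they consider auditors with oracle access or code access to a predictor, and they use self-reducible problems to prove lower bounds. One bound has an efficient Nature and assumes fine-grained hardness of clique counting. Another assumes only PSPACE ≠ BPP and has an exponential-time Nature. Both use auditors that query the predictor away from the observed data.

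### 1.1 Testing Forecasts

We allow Nature to toss fresh coins in order to produce each outcome from the public history. It still remembers nothing between days, and an informed forecaster still passes efficiently (Lemma 1). Section 1.3 returns to deterministic Natures. Charlatans are always uniform and probabilistic.

Our main technical result determines exactly when forecasts can be tested.

**THEOREM 1 (INFORMALLY STATED).** *There is an explicit, efficient and complete forecast test such that the following are equivalent:*

- *PSPACE ≠ BPP.*
- *Every efficient charlatan fails this test on some uniform, stateless, probabilistic polynomial-time Nature, for infinitely many horizons.*
- *Some efficient complete forecast test fails every efficient charlatan on some Nature, however complex, for infinitely many horizons.*

*The same holds for all large horizons, with PSPACE ⊄ io-BPP as the first condition.*

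So uniform polynomial-time Natures suffice to expose charlatans whenever any Natures do. Moreover, Nature needs very little extra time. Under the hardness assumption, for any $\varepsilon>0$, the test can be chosen so that one Nature with running time $O(t\cdot u\cdot n^{\varepsilon})$ holds every time-$t$ charlatan to passing probability $1/u$ at those horizons.

**Our approach.** Nature must display the answer to a problem that the charlatan cannot solve, together with a proof that the test can check. Under an exponential hardness assumption, Nature could solve logarithmic-size instances by brute force. The assumption PSPACE ≠ BPP gives no useful hardness at that size.

Instead, Nature obtains its computing power from the charlatan. We use polynomials $f_0,\dots,f_L$, where $f_0$ is easy, $f_L$ is PSPACE-hard, and each is easy given its predecessor. In stage $j$, Nature displays random inputs, their values under $f_j$, and interactive proofs of these values. The test requires the forecaster to predict the values.

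If a charlatan survives stage $j$, then a saved copy of its memory computes $f_j$ on most inputs, and hence on all inputs after error correction. Nature can find such a copy by simulating the charlatan, and this is all it needs to play stage $j+1$. Each copy runs in the charlatan's own time, so the cost does not compound across stages. Nature thus stays one stage ahead until the charlatan either fails or computes $f_L$.

Placing an interactive proof in the outcome sequence is an idea of [FV09]. Climbing a self-reducible problem one level at a time is a technique of Impagliazzo and Wigderson [IW01], which Trevisan and Vadhan [TV07] applied to PSPACE. Using an algorithm to find its own hard instances appears in [GST07, BTW10, CJSW24]. The new point is that a stateless, efficient Nature can obtain hard instances, their answers and their proofs in this way, under a test that never queries the forecaster and is complete for every Nature.

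### 1.2 Testing Theories

A scientist can publish a theory as well as its predictions. Suppose the forecaster must hand over, before the first day, a circuit that maps histories to forecasts. An efficient test now runs in time polynomial in the lengths of the theory and the data. Here the hardness assumption can be removed.

**THEOREM 2 (INFORMALLY STATED).** *Unconditionally, there is an efficient test of theories that accepts every true theory with overwhelming probability, and under which every efficient charlatan fails on some uniform, stateless, probabilistic polynomial-time Nature, for infinitely many horizons.*

The running time of the test is one fixed polynomial in its input length, while the charlatan may use any polynomial. The proof has two cases, in the style of Kannan [Kan82]. If PSPACE ≠ BPP, Theorem 1 applies. If PSPACE = BPP, then Nature and the test can both compute a function that is too complex for the submitted circuit to predict. The exponent of the test depends on the speed of this hypothetical algorithm for PSPACE, so we cannot name its value.

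The test uses the size of the theory as well as its values. Some such use of the description is needed: if PSPACE = BPP, an efficient charlatan passes every efficient complete test that only queries the theory, even at histories that did not occur (Theorem 6).

### 1.3 Deterministic Natures

The Natures of [CLP13] compute each day's probability deterministically.

**THEOREM 3 (INFORMALLY STATED).** *If prBPP = prP, then Theorems 1 and 2 hold for deterministic Natures. The conclusion of Theorem 2 for deterministic Natures implies EXP ≠ BPP.*

The hypothesis prBPP = prP follows, by [IW97], from the circuit lower bound for E that is already assumed in [CLP13, Theorem 8].

All of our results concern weak soundness, and the Natures we construct are artificial. We do not obtain the strong soundness that [CLP13] rules out. We leave open whether Theorem 2 holds unconditionally for all large horizons.

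### 1.4 Outline of Our Results

Section 2 gives the definitions. Section 3 constructs the forecast test and its Nature. Section 4 proves Theorem 2. Section 5 constructs the matching charlatan and completes the proof of Theorem 1. Section 6 proves Theorem 3.

## 2. PRELIMINARIES AND DEFINITIONS

Outcomes are bits, $n$ is the horizon, and a *history* is a string $h\in\{0,1\}^{<n}$. A forecast is a probability of the outcome 1, written as a fraction. If the forecast on day $i$ is $p_i$ and the outcome is $o_i$, we write

$$q_i=o_ip_i+(1-o_i)(1-p_i)$$

for the probability given to what happened. Polynomial bounds are nonzero and have nonnegative integer coefficients. Time bounds need only hold for large $n$.

A *nature* is any function $N$ that assigns a forecast $N(1^n,h)$ to each horizon and history. It generates $\vec o\in\{0,1\}^n$ with these conditional probabilities, and it does not see the forecaster's announcements. We consider two kinds of uniform natures.

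- A *deterministic nature* is a Turing machine that prints $N(1^n,h)$ on input $(1^n,h)$. This is the uniform nature of [CLP13].
- A *sampling nature* is a probabilistic Turing machine that outputs the next outcome on input $(1^n,h)$. It starts afresh, with new coins, every day.

Let $\mathcal D$ and $\mathcal S$ be the classes of all polynomial-time natures of these two kinds.

A *forecaster* is a uniform probabilistic interactive machine, which may keep state. Running times of natures and forecasters are worst-case bounds per day. A *theory* is a Boolean circuit that takes a history, padded to $h10\cdots0\in\{0,1\}^n$, and outputs a binary fraction, capped at 1. A theory defines a distribution on outcome sequences just as a nature does. A *theorist* is a uniform probabilistic machine that outputs a theory on input $1^n$. An efficient theorist yields an efficient forecaster, which evaluates the theory each day.

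A test receives $\vec o$ and outputs 1 (accept) or 0 (reject). It may toss coins. We distinguish three kinds.

- A *forecast test* also receives $\vec p$.
- A *black-box test* may ask for the theory's forecast at any history.
- A *code test* also receives the circuit itself.

Forecast tests and code tests are *efficient* if they run in time polynomial in their input length. A black-box test is efficient if it runs in time polynomial in $n$ and the length of the longest forecast it receives. Every efficient forecast test is therefore an efficient black-box test.

**DEFINITION 2 (COMPLETENESS).** *A forecast test or black-box test has* completeness error $\epsilon(\cdot)$ *if, for every nature $N$ and every $n$, it rejects with probability at most $\epsilon(n)$ when $N$ supplies both the forecasts and the outcomes. For a code test, we require this of every theory $C$, with outcomes drawn from $C$.*

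The next lemma shows that sampling natures meet the requirement behind the model of [CLP13]: knowing Nature's program lets one pass efficiently.

**Lemma 1.** *For every $N\in\mathcal S$ there is an efficient theorist that, on $N$, passes every test of completeness error $\epsilon$ with probability at least $1-2\epsilon(n)-2^{-n}$.*

*Proof.* Let $\theta\in[\frac1{8n},\frac1{4n}]$ be a power of two, and let $Q$ be the least power of two that is at least $2n/\theta^2$. Choose $Q$ random tapes for $N$. Let $\hat p(h)$ be the fraction on which $N$ outputs 1 after $h$, and submit the circuit $C(h)=\theta+(1-2\theta)\hat p(h)$.

By Hoeffding's inequality and a union bound, $\hat p$ is within $\theta$ of the truth on all histories, except with probability $2^{-n}$. In that case $C$ gives each next outcome at least $1-2\theta$ times its true probability. Since $(1-2\theta)^n\ge1/2$, rejection is at most twice as likely under $N$ as under $C$. ∎

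The class io-BPP consists of the languages for which some probabilistic polynomial-time algorithm is correct with probability $2/3$ on all inputs of infinitely many lengths. The classes prBPP and prP are the promise versions of BPP and P.

We use two standard facts.

**Fact 1.** *Suppose the forecasts are the true conditional probabilities. For each day $i$ in a fixed set $I$, let $g_i$ be a bit determined by earlier outcomes. The probability that $o_i=g_i$ for all $i\in I$ and $\prod_{i\in I}q_i\le2^{-m}$ is at most $2^{-m}$.*

Indeed, each factor of $\prod_{i\in I}\mathbf 1[o_i=g_i]/q_i$ has conditional expectation at most 1, so Markov's inequality applies.

**Fact 2.** *Suppose each of $r$ successive events has probability at least $\eta$ given the past, and $r\eta\ge8m$. The probability that fewer than $m$ of them occur is at most $e^{-m}$.*

This follows from comparison with a binomial variable and the Chernoff bound.

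### 2.1 Definitions of Soundness

The first part of the following definition is computational weak soundness from [CLP13, Definition 6].

**DEFINITION 3 (WEAK SOUNDNESS).** *A forecast test is* weakly sound with error $\delta(\cdot)$ *for a class $\mathcal N$ if, for every efficient forecaster, there is an $N\in\mathcal N$ on which it passes with probability at most $\delta(n)$ for all large $n$. The test is* infinitely-often weakly sound *if this holds with "infinitely many $n$" in place of "all large $n$". For black-box tests and code tests, we quantify over efficient theorists.*

The infinitely-often notion already rules out a charlatan that passes with high probability on each $N\in\mathcal N$ for all large $n$. That is the kind of guarantee given by [CLP13, Theorem 5].

## 3. A FORECAST TEST FOR UNIFORM NATURES

Fix a rational $\gamma\in(0,1/20]$ and put $m=m(n)=\lfloor n^\gamma\rfloor$. Call a pair $(t,u)$ of positive integer functions *admissible* if both can be computed from $1^n$ in time $O(t(n))$, and if $n\le t(n)\le2^m$ and $u(n)\le2^m$ for large $n$.

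**THEOREM 4.** *There is a deterministic efficient forecast test $T_\gamma$ with completeness error $2^{-m/2}$ that has the following property. For every admissible $(t,u)$ there is a sampling nature $N_{t,u}$ with running time $t\cdot u\cdot m^{O(1)}$, where the exponent is an absolute constant. If $t_0,u_0$ are polynomials with $n\le t_0\le t$ and $u_0\le u$ for large $n$, then every forecaster with running time $t_0$ passes $T_\gamma$ on $N_{t,u}$ with probability at most $1/u_0(n)$:*

1. *for infinitely many $n$, if PSPACE ≠ BPP;*
2. *for all large $n$, if PSPACE ⊄ io-BPP.*

Taking $t=t_0$, $u=u_0$ and $\gamma$ small gives the running time stated in Section 1.1. We may also take $t=u$ to be barely superpolynomial. If PSPACE ⊄ io-BPP, this gives a single nature on which *every* efficient forecaster passes with negligible probability.

The rest of this section proves Theorem 4. We assume throughout that $n$ exceeds a suitable constant. Below that constant the test accepts and the nature tosses fair coins.

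### 3.1 The Polynomials

The following construction is due in substance to [Sha92, She92, TV07]. We include it to fix the parameters. Put

$$v=m+8m^3,\qquad L=m(v+1),\qquad d=5v.$$

Choose $b\in[3m,9m)$ of the form $2\cdot3^e$. Represent $\mathbb F=GF(2^b)$ by $b$-bit strings, using the irreducible polynomial $X^b+X^{b/2}+1$. For $z\in\mathbb F^v$, let $z[\iota\leftarrow\alpha]$ be $z$ with coordinate $\iota$ replaced by $\alpha$.

**Lemma 2.** *There are polynomials $f_0,\dots,f_L:\mathbb F^v\to\mathbb F$ of total degree at most $d$ such that:*

*(a) $f_0$ is computable in time $poly(m)$.*

*(b) For each $j\ge1$ there are an index $\iota_j$ and a map $G_j$, uniformly computable in time $poly(m)$, with*

$$f_j(z)=G_j\big(z,\ f_{j-1}(z[\iota_j\leftarrow0]),\ f_{j-1}(z[\iota_j\leftarrow1])\big).$$

*(c) Given a formula $\exists x_1\forall x_2\cdots\varphi(x_1,\dots,x_m)$ with $\varphi$ in 3-CNF, one can find in polynomial time a point at which $f_L$ equals its truth value.*

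*Proof.* The variables are $x_1,\dots,x_m$ and one variable $y_\psi$ for each of the $8m^3$ ordered triples $\psi$ of literals. Let $\hat\psi(x)$ be the product of three linear factors that, on Boolean $x$, indicates that the clause $\psi$ is false. Set

$$f_0=\prod_\psi\big(1-y_\psi\hat\psi(x)\big).$$

For a polynomial $g$ and a variable $z_\iota$, let $g_0,g_1$ be the restrictions of $g$ to $z_\iota=0,1$. *Linearizing* $z_\iota$ gives $(1-z_\iota)g_0+z_\iota g_1$. *Quantifying* it gives $g_0g_1$ for $\forall$ and $g_0+g_1-g_0g_1$ for $\exists$. For $i=m,\dots,1$, linearize all $v$ variables in turn and then quantify $x_i$. These $L$ steps define $f_1,\dots,f_L$, and (a) and (b) are immediate.

The degree of $f_0$ is at most $4v$. Each of the first $v$ steps adds at most one, and together they yield a multilinear polynomial. From then on every individual degree is at most 2. So all total degrees are at most $5v$.

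Linearization preserves values at Boolean points. Hence (c) holds at the point where $y$ indicates the clauses of $\varphi$ and $x=0$. ∎

**Proving a value.** We use the standard protocol [LFKN92, Sha92, She92] for a claim $f_j(z)=a$. For $i=j,\dots,1$:

1. The prover sends a univariate polynomial $g$ of degree at most $d$.
2. The verifier checks that $a=G_i(z,g(0),g(1))$.
3. A challenge $\alpha\in\mathbb F$ is drawn, and $(z,a)$ is replaced by $(z[\iota_i\leftarrow\alpha],g(\alpha))$.

Finally the verifier checks that $a=f_0(z)$. A transcript is *valid* if all checks succeed.

The honest message is $g(X)=f_{i-1}(z[\iota_i\leftarrow X])$. For a true claim, honest messages always give a valid transcript. If the current claim is false and the check succeeds, then $g$ is not the honest message, so the next claim is false for all but at most $d$ challenges. With uniform challenges, a false claim therefore leads to a valid transcript with probability at most $Ld\,2^{-3m}$.

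### 3.2 The Test

Put $\eta=\frac1{8(d+1)}$ and $r=8m/\eta$. The days are arranged in *stages* $1,\dots,L$, each consisting of $r$ *blocks*. A block of stage $j$ contains, in order:

- $vb$ *coin days*, which spell a point $z\in\mathbb F^v$;
- $b$ *answer days*, which spell a value $a\in\mathbb F$;
- a transcript for the claim $f_j(z)=a$, with each message on $(d+1)b$ *proof days* and each challenge on $b$ further *coin days*.

This uses $D=O(m^{16})\le n$ days. The remaining days are ignored.

**The test $T_\gamma$.** On input $(\vec p,\vec o)$:

1. Compute $\Lambda=\prod 2q_i$, where the product is over all coin days. If $\Lambda>2^m$, accept.
2. For each stage $j$, compute $A_j=\prod q_i$ over the answer days of that stage.
3. Reject if some stage $j$ has $r$ valid transcripts and $A_j\le2^{-m}$. Otherwise accept.

The first step protects a truthful forecaster from a nature that rigs the challenges in order to prove false claims.

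**Lemma 3.** *$T_\gamma$ has completeness error $2^{-m/2}$.*

*Proof.* Let the forecasts be true, and let $\mu$ be the distribution of $\vec o$. A rejection implies one of two events.

The first is that some stage $j$ has only correct answers and $A_j\le2^{-m}$. Each correct answer bit is determined by earlier outcomes. By Fact 1, this event has probability at most $L2^{-m}$.

The second is that $\Lambda\le2^m$ and some block has a false answer with a valid transcript. Let $\mu'$ be generated by the same nature, except that fair coins are used on coin days. Then $\mu(\vec o)=\Lambda(\vec o)\mu'(\vec o)$ for every $\vec o$. Under $\mu'$ each challenge is uniform given the past. So this event has $\mu$-probability at most $2^m\cdot Lr\cdot Ld\,2^{-3m}$.

The two bounds sum to at most $2^{-m/2}$. ∎

### 3.3 What It Takes to Survive a Stage

On an answer day or proof day, the *honest bit* is the appropriate bit of $f_j(z)$ or of the honest message. It depends only on the earlier coin days of the block, so it is defined after every history. In stage $j$ it can be computed from at most $d+1$ values of $f_0,\dots,f_{j-1}$, by Lemma 2(b) and interpolation.

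The *ideal nature* outputs fair coins on coin days and honest bits on answer and proof days. It need not be efficient.

Fix a forecaster $P$. A *stage-$j$ snapshot* $\sigma$ consists of the history and the configuration of $P$ just before a block of stage $j$. It does not include future coin tosses. We use it to guess values of $f_j$.

**Guess$(\sigma,z)$.** Resume $P$ from a copy of $\sigma$ and give it $z$ as the next $vb$ outcomes. On each of the next $b$ days, give it the outcome 1 if its forecast exceeds $1/2$, and 0 otherwise. Return these $b$ bits.

Define

$$\mathrm{err}(\sigma)=\Pr[\mathrm{Guess}(\sigma,z)\ne f_j(z)],$$

over uniform $z$ and fresh coins of $P$. Call $\sigma$ *good* if $\mathrm{err}(\sigma)\le\eta$, and *usable* if $\mathrm{err}(\sigma)\le2\eta$. Let $\pi_j(P)$ be the probability that at least one of the $r$ snapshots of stage $j$ is good when $P$ faces the ideal nature.

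**Lemma 4.** *Suppose that, after every history, a nature $N$ uses a fair coin on each coin day and outputs the honest bit with probability at least $1-2^{-m}$ on each answer or proof day of stages $1,\dots,j$. Then $P$ passes $T_\gamma$ on $N$ with probability at most*

$$\pi_j(P)+(D+2)2^{-m}.$$

*Proof.* Consider first the ideal nature. Say that $P$ *misses* a block if $q_i\le1/2$ on one of its answer days. If the block is not missed, then Guess, run with the same $z$ and the same coins, returns $f_j(z)$. So a block of stage $j$ that starts from $\sigma$ is missed with conditional probability at least $\mathrm{err}(\sigma)$.

It follows that, given the past, each block of stage $j$ has probability at least $\eta$ of being missed or starting from a good snapshot. By Fact 2, the probability that no snapshot is good and fewer than $m$ blocks are missed is at most $e^{-m}$. If $m$ blocks are missed, then $A_j\le2^{-m}$.

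Let $B$ be the event that all transcripts of stage $j$ are valid and $A_j\le2^{-m}$. We have shown that $B$ fails with probability at most $\pi_j(P)+e^{-m}$ under the ideal nature. Replacing that nature by $N$ changes the experiment through stage $j$ by at most $D2^{-m}$ in statistical distance.

Under $N$, each factor $2q_i$ of $\Lambda$ has conditional expectation 1. Hence $\Pr[\Lambda>2^m]\le2^{-m}$. The test accepts only if $\Lambda>2^m$ or $B$ fails, which gives the bound. ∎

The next lemma is the usual self-correction of polynomials [BF90, Lip91].

**Lemma 5.** *Given a usable stage-$j$ snapshot, one can evaluate $f_j$ at any point, with error probability at most $2^{-4m}$, using $poly(m)$ calls to Guess and $poly(m)$ further steps.*

*Proof.* Fix distinct nonzero $e_0,\dots,e_d\in\mathbb F$. To evaluate at $z$, choose a uniform $\zeta\in\mathbb F^v$ and call Guess at the points $z+e_k\zeta$. Each point is uniform, so all guesses are correct with probability at least $1-2\eta(d+1)=3/4$. In that case interpolation gives $f_j(z)$. Repeat $O(m)$ times and take the most frequent result. ∎

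### 3.4 The Nature

**High-level description.** Nature does not know which forecaster it faces, so it simulates the first $m$ of them. It keeps one usable snapshot from each stage and uses these snapshots to simulate the next stage. Since it has no memory, it repeats the whole search every day. Different searches may find different snapshots, but they compute the same polynomials, so the outputs on different days are consistent.

Let $P_1,P_2,\dots$ be a standard enumeration of forecasters. We simulate them with a clock. A machine that exceeds $t(n)$ steps in a day, or gives a malformed forecast, is taken to forecast $1/2$ from then on.

**The procedure $\mathrm{Extract}_{t,u}(1^n)$.** For $j=1,\dots,L$, having chosen $\sigma_1,\dots,\sigma_{j-1}$:

1. Whenever a value is needed below, compute $f_0$ directly, compute $f_i$ for $0<i<j$ from $\sigma_i$ by Lemma 5, and compute $f_j$ from $f_{j-1}$ by Lemma 2(b).
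2. For each $k\le m$, simulate $8mu$ independent runs of $P_k$ against the ideal nature through stage $j$. Collect all their stage-$j$ snapshots.
3. Estimate $\mathrm{err}(\sigma)$ for each collected snapshot from $\Theta(m/\eta^2)$ independent trials.
4. Let $\sigma_j$ be the first snapshot whose estimate is at most $3\eta/2$. If there is none, leave the loop.

Output the list $\sigma_1,\dots,\sigma_J$ chosen so far.

**Lemma 6.** *$\mathrm{Extract}_{t,u}$ runs in time $t\cdot u\cdot m^{O(1)}$. Except with probability $2^{-2m}$, both of the following hold:*

*(a) Every snapshot in its output is usable.*

*(b) Either $J=L$, or $\pi_{J+1}(P_k)<\frac1{2u}$ for every $k\le m$.*

*Proof.* A snapshot has size $t\cdot m^{O(1)}$. A call to Guess copies it and simulates one clocked machine for at most $D$ days. Since $\log t\le m$, this takes time $t\cdot m^{O(1)}$, including the overhead of universal simulation. Guess evaluates no polynomial and uses no other snapshot, so there is no recursion. The procedure makes $u\cdot m^{O(1)}$ such calls and simulates $u\cdot m^{O(1)}$ other days. This gives the time bound.

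For correctness, first suppose that an exact oracle supplies all values in Step 1. With a suitable constant in Step 3, Hoeffding's inequality shows that each estimate is off by more than $\eta/2$ with probability at most $2^{-4m}$. If $\pi_j(P_k)\ge\frac1{2u}$ for some $k\le m$, then Step 2 collects no good snapshot with probability at most

$$\left(1-\tfrac1{2u}\right)^{8mu}\le e^{-4m}.$$

Outside these events, every chosen snapshot is usable and every good snapshot meets the threshold. So (a) and (b) hold.

Now couple the actual procedure with the oracle version. As long as they agree and none of the above events has occurred, all chosen snapshots are usable. By Lemma 5, each evaluation then separates the two runs with probability at most $2^{-4m}$. There are $u\cdot m^{O(1)}$ estimates and evaluations, and $u\le2^m$. The total failure probability is at most $m^{O(1)}2^{-3m}\le2^{-2m}$. ∎

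**The nature $N_{t,u}$.** On input $(1^n,h)$:

1. If the next day is a coin day or an ignored day, output a fair coin.
2. Otherwise, let $j$ be its stage and run $\mathrm{Extract}_{t,u}(1^n)$.
3. If $J\ge j-1$, compute the honest bit after $h$ from $\sigma_1,\dots,\sigma_{j-1}$ using Lemma 5, and output it. If $J<j-1$, output 0.

This is a sampling nature with the required running time.

### 3.5 Completing the Proof

Let $P$ be a forecaster with running time $t_0$. For large $n$ it is among $P_1,\dots,P_m$, and neither the clock $t_0$ nor the clock $t$ affects it. Call $n$ *easy* if $\pi_j(P)\ge\frac1{2u_0(n)}$ for all $j\le L$.

**Claim 1.** *If $n$ is large and not easy, then $P$ passes on $N_{t,u}$ with probability at most $1/u_0(n)$.*

*Proof.* Let $j$ be least with $\pi_j(P)<\frac1{2u_0}$. For $i<j$ we have $\pi_i(P)\ge\frac1{2u}$. By Lemma 6, each run of $\mathrm{Extract}_{t,u}$ returns usable snapshots for stages $1,\dots,j-1$, except with probability $2^{-2m}$.

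After any history, $N_{t,u}$ therefore gets an honest bit of stages $1,\dots,j$ wrong with probability at most $2^{-2m}+(d+1)2^{-4m}\le2^{-m}$. By Lemma 4, $P$ passes with probability at most

$$\frac1{2u_0}+(D+2)2^{-m}\le\frac1{u_0}.\qquad∎$$

**Claim 2.** *If infinitely many $n$ are easy, then PSPACE ⊆ io-BPP. If all large $n$ are easy, then PSPACE = BPP.*

*Proof.* Take a language in PSPACE. Its inputs of length $\ell$ reduce in polynomial time to formulas as in Lemma 2(c) with at most $\beta(\ell)$ variables, for some increasing polynomial $\beta(\ell)\ge\ell$. Let $n_\ell$ be the least $n$ with $m(n)\ge\beta(\ell)$. It is polynomially bounded in $\ell$.

On an input of length $\ell$, run $\mathrm{Extract}_{t_0,u_0}(1^n)$ for every $n\in[n_\ell,n_{\ell+1}]$. If some run returns a full list, take the first such run. Pad the formula to $m(n)$ variables and evaluate it by Lemmas 2(c) and 5. If no run returns a full list, reject.

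This takes polynomial time. Except with probability $poly(\ell)2^{-2\ell}$, every run satisfies (a) and (b) of Lemma 6. If the interval contains an easy $n$, then (b) guarantees a full list and (a) guarantees that the list we take is usable. So for large $\ell$ whose interval contains an easy $n$, the algorithm is correct with probability at least $2/3$ on every input of length $\ell$.

The intervals are finite and nonempty, and they cover all large $n$. Both statements follow. ∎

Lemma 3 and the two claims prove Theorem 4.

## 4. AN UNCONDITIONAL TEST OF THEORIES

In this section $\gamma=1/20$.

**THEOREM 5.** *For every integer $c\ge1$ there is an explicit efficient code test $T^{(c)}$ with completeness error $2^{-m/2}+m2^{-m}$. For all sufficiently large constants $c$, it has the following property.*

*For all polynomials $t,u$ there is a nature $N\in\mathcal S$ on which every theorist with running time $t$ passes $T^{(c)}$ with probability at most $1/u(n)$, for infinitely many $n$. If PSPACE = BPP or PSPACE ⊄ io-BPP, this holds for all large $n$.*

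**High-level description.** The test runs $T_\gamma$ and makes one more check. It asks whether a short program, given somewhat more time than the size of the theory, predicts outcomes that the theory found very unlikely.

For this check we read the same days in a second way, as *segments* $1,\dots,m$. Segment $\ell$ consists of $32m$ *examples*. Each example is a string $z\in\{0,1\}^\ell$ followed by one *label day*. This uses $O(m^3)\le n$ days. Let $M_1,M_2,\dots$ be a standard enumeration of probabilistic Turing machines.

**The test $T^{(c)}$.** On input $(C,\vec o)$, accept if $n$ is below a suitable constant. Otherwise:

1. Compute the forecasts of $C$ along $\vec o$. Reject if $T_\gamma$ rejects them.
2. Let $s=\max(n,|C|)$, where $|C|$ is the description length, and let $\ell=\lceil4\log_2s\rceil$. Accept if $\ell>m$.
3. For each $k\le m$, run $M_k$ for $s^c$ steps on the string $z$ of each example in segment $\ell$, with fresh coins. Take its output bit, or 0 if there is none, as its guess for the label.
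4. Reject if some $M_k$ guesses all these labels and the product of the $q_i$ over these label days is at most $2^{-m}$. Otherwise accept.

We now prove Theorem 5. For fixed $c$, the running time is polynomial in $s$.

**Completeness.** Fix $C$ and the coins of the test. Then $\ell$ is fixed, and each guess is determined by earlier outcomes. By Fact 1 and a union bound over $k$, Step 4 rejects a true theory with probability at most $m2^{-m}$. Lemma 3 covers Step 1.

**Soundness if PSPACE ≠ BPP.** Any $c$ will do. A theorist with running time $t$ yields a forecaster with running time $t'$, for a polynomial $t'\ge n$ that depends only on $t$. Apply Theorem 4 with the nature $N_{t',u}$. Step 1 gives the bound for infinitely many $n$, and for all large $n$ if PSPACE ⊄ io-BPP.

**Soundness if PSPACE = BPP.** Let $H_\ell:\{0,1\}^\ell\to\{0,1\}$ be the lexicographically first function on which every circuit with at most $2^{\ell/2}$ gates of fan-in two errs for at least a quarter of the inputs. If there is no such function, let $H_\ell=0$.

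Such a function exists for all large $\ell$. There are $2^{O(\ell2^{\ell/2})}$ circuits of this size, and each agrees with a random function on more than three quarters of the inputs with probability at most $\exp(-2^\ell/8)$.

Exhaustive search finds $H_\ell$ in space $2^{O(\ell)}$. So the padded language

$$\{(z,1^{2^{|z|}}):H_{|z|}(z)=1\}$$

is in PSPACE, and hence in BPP. After amplification we obtain a machine $M$ and a constant $a$ such that, for large $\ell$, $M$ computes $H_\ell$ in time $2^{a\ell}$ with error at most $2^{-2^\ell}$. Let $c\ge5a$. This choice does not depend on $t$ or $u$.

We may assume $t\ge n$. Define $N$ to output $M(z)$ on each label day of the segments $\ell\le\lceil4\log_2t(n)\rceil$, and a fair coin on every other day. Then $N\in\mathcal S$.

Let $n$ be large and fix any theory $C$ with $|C|\le t(n)$. The segment $\ell$ selected by the test exists and is one that $N$ labels using $M$. Since $s^4\le2^\ell\le2s^4$, the machine $M$ halts within $s^c$ steps and errs with probability at most $2^{-n}$. It is also among $M_1,\dots,M_m$. At a cost of $64m2^{-n}$ in probability, we may therefore replace $M$ by $H_\ell$ in this segment, both in the nature and in the test. Then $M$ guesses every label.

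Condition on the history before an example. Hardwiring this history into $C$ and comparing its output with $1/2$ gives a circuit that predicts the label from $z$. This circuit has $O(s)\le s^2\le2^{\ell/2}$ gates, so it errs on a uniform $z$ with probability at least $1/4$. Whenever it errs, $q_i\le1/2$ on the label day.

By Fact 2, this happens in at least $m$ of the $32m$ examples, except with probability $e^{-m}$. Step 4 then rejects. So every such $C$ passes with probability at most $e^{-m}+64m2^{-n}\le1/u(n)$. Averaging over the theorist's choice of $C$ completes the proof of Theorem 5. ∎

## 5. A CHARLATAN FOR BLACK-BOX TESTS

We now show that the assumptions of Theorem 4 are necessary, even for tests that ask about histories that did not occur.

**THEOREM 6.** *Let $T$ be an efficient black-box test with completeness error $\epsilon$, and let $u$ be a polynomial. If PSPACE = BPP, then some efficient theorist passes $T$ with probability at least $1-\epsilon(n)-1/u(n)$ on every outcome sequence, for all large $n$. If PSPACE ⊆ io-BPP, the same holds for infinitely many $n$.*

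The proof runs the multiplicative weights argument of [FS99, CLP13] over all outcome sequences, in polynomial space. We use the following standard form of that argument.

**Lemma 7.** *Let $X$ be a finite set, let $0<\theta\le1$, and let $K$ be a positive integer with $K\ge\theta^{-2}\ln|X|$. For $x\in X$, put $w_1(x)=1$ and $w_{k+1}(x)=w_k(x)(1+\theta\rho_k(x))$, where $\rho_k(x)\in[0,1]$. If the $w_k$-weighted average of $\rho_k$ is at most $\epsilon'$ for every $k\le K$, then for every $x$,*

$$\frac1K\sum_{k=1}^K\rho_k(x)\le\epsilon'+2\theta.$$

*Proof.* The total weight grows by a factor of at most $e^{\theta\epsilon'}$ in each round. Since $\ln(1+y)\ge y-y^2$ for $y\ge0$,

$$\theta\sum_k\rho_k(x)-K\theta^2\le\ln w_{K+1}(x)\le\ln|X|+K\theta\epsilon'.$$

Divide by $K\theta$. ∎

*Proof of Theorem 6.* Let $X=\{0,1\}^n$. Choose a power of two $\theta\in[\frac1{8u},\frac1{4u}]$, and let $K$ be the least power of two with $K\ge n/\theta^2$.

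Given $w_k$, let $\mu_k$ be the distribution proportional to it. Let $N_k(h)$ be the conditional probability of 1 after $h$ under $\mu_k$, rounded down to $2n$ binary places. Let $\rho_k(x)$ be the probability that $T$ rejects the outcomes $x$ when $N_k$ answers its queries.

The distribution generated by $N_k$ is within statistical distance $n4^{-n}$ of $\mu_k$. By completeness, Lemma 7 applies with $\epsilon'=\epsilon+n4^{-n}$. So for every $x$, a uniformly chosen $N_k$ is rejected with probability at most

$$\epsilon+n4^{-n}+\frac1{2u}.$$

The values $N_k(h)$ are computable in polynomial space. All forecasts have $O(n)$ bits, so one polynomial, independent of $k$, bounds the time and the coins of $T$. Each $\rho_k(x)$ is therefore a binary fraction of polynomial length, and so is each product $w_k(x)$. We compute $\rho_k(x)$ by enumerating the coins of $T$ and calling $N_k$. We compute $N_k(h)$ by summing over extensions of $h$ and calling $\rho_i$ for $i<k$. The recursion has depth at most $2K$ and uses polynomial space at each level.

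For large $n$, a triple $(k,h,i)$ fits in $2n$ bits. Define a language whose strings of lengths $2n$ and $2n+1$ ask for bit $i$ of $N_k(h)$ at horizon $n$, with the extra bit ignored. This language is in PSPACE. By hypothesis, a probabilistic polynomial-time algorithm decides it at all large lengths, or at infinitely many lengths of one fixed parity.

The theorist uses that parity and reduces the error of the algorithm to $2^{-4n}$. It chooses $k$ and the algorithm's coins at random, and hardwires them into a circuit. At every large horizon where the algorithm works, a union bound shows that this circuit equals $N_k$ on all histories, except with probability $2^{-n}$. The rejection probability is then at most $\epsilon+1/u$. ∎

We can now state Theorem 1 formally.

**COROLLARY 1.** *Let $u\ge2$ be a polynomial. The following are equivalent:*

1. *PSPACE ⊄ io-BPP.*
2. *$T_\gamma$ is weakly sound with error $1/u$ for $\mathcal S$.*
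3. *Some efficient forecast test with completeness error $1/3$ is weakly sound with error $1/2$ for the class of all natures.*
4. *Some efficient black-box test has these completeness and soundness properties.*

*The same equivalence holds for infinitely-often weak soundness, with PSPACE ≠ BPP as condition 1.*

*Proof.* Theorem 4 gives $1\Rightarrow2$. The completeness error of $T_\gamma$ is below $1/3$ at every horizon, since it accepts at small ones, so $2\Rightarrow3$. Theorists yield forecasters, so $3\Rightarrow4$.

Suppose condition 1 fails, and apply Theorem 6 with slack $1/12$. It gives a theorist that passes with probability at least $7/12$ on every sequence, and hence on every nature. This holds for infinitely many $n$ in the first version and for all large $n$ in the second. In each version, condition 4 fails. ∎

## 6. DETERMINISTIC NATURES

We finish with the class $\mathcal D$ of [CLP13].

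**THEOREM 7.** *If prBPP = prP, then Theorem 5 and Corollary 1 hold with $\mathcal D$ in place of $\mathcal S$.*

*Proof.* Let $t\ge n$ and $u$ be polynomials. Consider the problem of deciding whether $N_{t,u}(1^n,h)$ is at least $2/3$ or at most $1/3$. It is in prBPP, so a deterministic algorithm solves it. We may assume that this algorithm outputs a bit in polynomial time on every input.

Define a nature in $\mathcal D$ that prints $1/2$ on coin days and ignored days, and prints the algorithm's bit on all other days. Wherever $N_{t,u}$ outputs the honest bit with probability at least $1-2^{-m}$, this nature outputs it with certainty. So the proof of Claim 1 applies to it. This gives Corollary 1 and the first case of Theorem 5.

In the second case of Theorem 5 we have PSPACE = BPP = P, so the machine $M$ can be taken to be deterministic. ∎

The last theorem shows that the hypothesis cannot be removed from the statement about code tests without proving EXP ≠ BPP.

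**THEOREM 8.** *Suppose EXP = BPP. For every efficient code test $T$ with completeness error $\epsilon$ and every polynomial $u$, there is one efficient theorist that passes on each $N\in\mathcal D$ with probability at least $1-\epsilon(n)-1/u(n)$, for all large $n$.*

*Proof.* We follow the construction of [CLP13], using the collapse to remove its dependence on Nature's running time.

Clock the first $n$ deterministic machines at $2^n$ steps, replacing missing or malformed forecasts by $1/2$. Move each forecast by at most $4^{-n}$ to a multiple of $4^{-n}$ strictly between 0 and 1. The bits of these forecasts form a single language in EXP. By amplifying and hardwiring coins, the theorist can build polynomial-size circuits $C_1,\dots,C_n$ for them, with error probability $2^{-n}$.

Apply Lemma 7 with $X=\{1,\dots,n\}$ and with $\theta,K$ as in Theorem 6. Let $B_k$ be a circuit for the conditional probabilities of the $w_k$-weighted mixture of the distributions of $C_1,\dots,C_n$, rounded down to $2n$ places. The probability of a history under $C_x$ is a product of at most $n$ numbers obtained from $C_x$. So $B_k$ can be constructed in polynomial time from the circuits and the weights.

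Let $\rho_k(x)$ be the probability that $T$ rejects $B_k$ on outcomes drawn from $C_x$, rounded down to $n$ places. By completeness we may take $\epsilon'=\epsilon+n4^{-n}$.

The rounding keeps all weights to $O(K(n+\log u))$ bits. Hence one polynomial bounds the sizes of all the $B_k$. The list $B_1,\dots,B_K$ is therefore computable from $C_1,\dots,C_n$ in exponential time. Since EXP = BPP, the theorist can compute it in polynomial time, with error probability $2^{-n}$. It submits a uniformly chosen $B_k$.

For large $n$, any fixed $N\in\mathcal D$ generates a distribution within $n4^{-n}$ of that of some $C_x$. By Lemma 7, the rejection probability on $N$ is at most $\epsilon+2\theta+O(2^{-n})\le\epsilon+1/u$. ∎
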